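# Stein Order: Sharp Robustness of Index Recovery to Nuisance Error in Nonseparable Multi-Modal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-modal study, an outcome $Y=f(X,\beta^\top Z)+\varepsilon$ may depend on the modality of interest $Z$ through one index and on a nuisance modality $X$ in an unrestricted way. Stein-type encoders recover $\beta$ from the residuals of a regression of $Z$ on $X$, and an error $\delta$ in that regression biases them at first order. We determine how much of this bias is unavoidable. We assume that $Z$ has fixed dimension, that its residual is independent of $X$ with a smooth positive density, and that a chosen transformation of $Y$ responds on average to the residual index. The answer is governed by a quantity $r^\star\in\{1,2,\dots,\infty\}$ that we call the Stein order of the residual law. We construct an encoder that uses neither this law nor a model for $f$, and whose error is of order $n^{-1/2}+\delta^{\min(r,r^\star)}$ when the link has $r+1$ bounded derivatives in the index. For rapidly decreasing densities and polynomially small $\delta$, no estimator improves on $n^{-1/2}+\delta^{r^\star}$ in the local minimax sense. Gaussian residuals have order one, $k$-component Gaussian scale mixtures have order $k$, and logistic and Student residuals have infinite order. Finally, for residuals with Student-type tails of known exponent, we estimate $\beta$ at rates arbitrarily close to $n^{-1/2}$ without observing $X$, provided that the confounding shift has enough moments and the average response to the index is nonconstant. For Gaussian residuals no polynomial rate is possible in that setting.

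## 1 Introduction

### 1.1 Motivations and Objectives

Many biomedical studies record a molecular profile $Z$ together with a clinical background $X$ that affects both the profile and the outcome. Investigators want one interpretable score $\beta^\top Z$ that carries the effect of the profile. They do not want to specify how the background acts, since it may interact with the score in any manner.

Zhang, Xu, Shi and Guo (2026) proposed the Stein-Encoder for this task, with the METABRIC breast cancer cohort as their application. They take $Z\mid X\sim\mathcal N(AX,\Sigma)$ and correlate a probe $T(Y)$ with Stein kernels of the residual $Z-AX$. As in earlier score-based estimators (Stoker, 1986; Yang, Balasubramanian and Liu, 2017), the resulting moment points along $\beta$ whatever the link is. The whole burden therefore falls on the model for $Z$ given $X$. They leave more general conditional models for future work, and they give the Gaussian choice as the tractable one.

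This burden is heavy. A flexible regression on hundreds of clinical variables converges slowly, and some confounders are never recorded. Double machine learning (Chernozhukov et al., 2018) compensates for a poor first stage by also fitting the outcome, but that brings back the modelling of $f$ which the encoder was meant to avoid.

Our objective is to find out how accurately the index can be recovered when the first stage is poor and nothing is assumed about the dependence of the outcome on $X$.

### 1.2 An Overview of Research Methods and Findings

The key observation is that Stein kernels describe the directions in which confounding acts. A first-stage error of size $\delta$ contaminates the regression of the probe on the residual by kernels of order $j$ with coefficients of size $\delta^j$. A robust encoder must therefore be orthogonal to these kernels. The Stein order $r^\star$ is the first order at which this requirement removes the signal as well.

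Throughout, $Z$ has fixed dimension and its residual is independent of $X$. Under the smoothness and signal conditions of Section 2, we obtain the following results.

1. **One encoder adapts to the residual law.** Its error is of order $n^{-1/2}+\delta^{\min(r,r^\star)}$, where $r$ is a tuning order limited by the smoothness of the link in the index. It does not use the residual density, $r^\star$ or $\delta$ (Theorem 4.1).
2. **The exponent $r^\star$ cannot be improved** for rapidly decreasing densities and polynomially small $\delta$, even if the density is known (Theorem 4.2). For analytic densities of this kind we obtain the local minimax rate at almost every direction (Corollary 4.3).
3. **Infinite order removes the curse of dimensionality in $X$.** For rapidly decreasing densities and links smooth enough in the index, root-$n$ recovery is possible for every Hölder exponent of the first stage and every dimension of $X$ exactly when $r^\star=\infty$ (Corollary 4.4).
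4. **With Student-type tails of known exponent, $X$ need not be observed.** Under moment and signal conditions, the rate can be made arbitrarily close to $n^{-1/2}$ (Theorem 4.5).

The closest results concern the partially linear model $Y=\theta Z+g(X)+\varepsilon$ with scalar $Z$. Mackey, Syrgkanis and Zadik (2018) showed that second-order orthogonal moments exist there only for non-Gaussian residuals. Jin, Mackey and Syrgkanis (2025) proved a Gaussian lower bound, sharp up to logarithms, and obtained arbitrarily high orders of robustness for independent non-Gaussian residuals. They work in the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), as we do. Gu, Yin, Cai and Fan (2026) and Hu and Simchi-Levi (2026) give further results on black-box rates. The higher-order moments in this literature rely on subtracting $\theta Z$ from $Y$, which has no counterpart when $X$ and the index interact. The dichotomy between Gaussian and non-Gaussian residuals also fails in our model, where every finite order occurs as a sharp barrier.

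Projecting out density derivatives is an idea from parametric likelihoods (Waterman and Lindsay, 1996; Bonhomme, Jochmans and Weidner, 2024, 2026). Bonhomme, Jochmans, Newey and Weidner (2026) extend higher-order orthogonality to moment-condition models. We carry out the projection on each level set of the index, with the link and the density both unknown, and show that it is rate-optimal. Our lower bound combines randomized nuisance functions (Robins and Ritov, 1997) with moment matching (Cai and Low, 2011). The use of tails in Theorem 4.5 is related to identification at infinity (Chamberlain, 1986) and to the extreme-based method of Wang and Miao (2024). Its nearly parametric rate comes from a bias cancellation of generalized jackknife type (Schucany, Gray and Owen, 1971).

**Organization of the Paper.** Section 2 sets up the problem. Section 3 introduces the Stein order and the encoders, Section 4 states their properties, and Section 5 discusses the scope of the results. All proofs are in the Supplementary Materials that follow Section 5.

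**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb P_n$ for the empirical average. For a multi-index $\alpha$, $|\alpha|$ is its order. The norm $\|h\|_{C^j}$ is the largest supremum norm among the derivatives of $h$ of order at most $j$. Directions are unit vectors, compared by $d(b,\beta)=\min(|b-\beta|,|b+\beta|)$. We set $\delta^\infty=0$. The constants $c$ and $C$ may change from line to line.

## 2 Scientific Task and Problem Setup

We observe $n$ independent copies of $(Y,X,Z)$, where
$$
Y=f(X,\beta^\top Z)+\varepsilon,\qquad Z=m(X)+E. \tag{1}
$$
Here $X$, $E$ and $\varepsilon$ are independent, $Z\in\mathbb R^q$ with $q\ge2$ fixed, and $|\beta|=1$. The variable $X$ may take values in any measurable space. The task is to estimate $\beta$, which spans a partial dimension-reduction subspace in the sense of Chiaromonte, Cook and Li (2002). The Stein-Encoder model is the case of linear $m$ and Gaussian $E$.

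**Assumption 2.1 (Residual law).** $E$ has a positive, infinitely differentiable density $\rho$.

Fix a measurable probe $T$ with $|T|\le1$, and define
$$
\tau(x,s)=\mathbb E\,T\big(f(x,s)+\varepsilon\big),\qquad G(t)=\mathbb E\,\tau\big(X,\beta^\top m(X)+t\big).
$$
Thus $G(t)=\mathbb E[T(Y)\mid\beta^\top E=t]$.

**Assumption 2.2 (Link).** For an integer $r\ge1$ and constants $B\ge1$ and $\mu>0$, we have $\|\tau(x,\cdot)\|_{C^{r+1}}\le B$ for every $x$, and $\max_{|t|\le B}|G'(t)|\ge\mu$.

Only measurability is required in $x$. The second condition quantifies the requirement that $G$ be nonconstant. This is also needed by the Stein-Encoder, whose Stein coefficients are averages of derivatives of $G$.

A first-stage estimate $\widehat m$ is supplied by any method trained on separate data, and we treat it as fixed. Put
$$
U=m(X)-\widehat m(X),\qquad R=Z-\widehat m(X)=E+U .
$$
For $\delta\in[0,1]$, let $\mathcal P(\beta,\delta)$ be the class of models (1) with index $\beta$ and residual density $\rho$ that satisfy Assumption 2.2 and $(\mathbb E|U|^r)^{1/r}\le\delta$.

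Using the correct score does not by itself give robustness. Suppose that $\mathcal H=-\nabla\log\rho$ has bounded first and second derivatives, as for Gaussian or logistic residuals. Let $X=\pm1$ with equal probabilities, $U=\delta Xu$, and $\mathbb E[T(Y)\mid X,E]=G(\beta^\top E)+X/2$. Taylor's formula gives
$$
\mathbb E[T(Y)\mathcal H(R)]=\mathbb E[G'(\beta^\top E)]\,\beta+\tfrac12\delta\,\mathcal I u+O(\delta^2),
$$
where $\mathcal I$ is the Fisher information matrix of $\rho$. The first-order bias can point in any direction.

## 3 Methodology: The Stein Order and Robust Encoders

### 3.1 Stein Order: Definition and Interpretation

The Stein kernels of $\rho$ are $\mathcal H_\alpha=(-1)^{|\alpha|}\partial^\alpha\rho/\rho$, with $\mathcal H_0=1$. We call $S_{b,t}=\{e:b^\top e=t\}$ a *slice*.

**Definition 3.1 (Stein order).** The Stein order $r^\star=r^\star(\rho,\beta)$ is the least integer $j$ with the following property. There are a unit vector $v\perp\beta$ and a nonempty open interval $I$ such that, for every $t\in I$,
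$$
v^\top e\in\operatorname{span}\{\mathcal H_\alpha(e):|\alpha|\le j\}\quad\text{as functions on }S_{\beta,t}. \tag{2}
$$
If there is no such $j$, then $r^\star=\infty$.

Since $v^\top e$ is not constant on a slice, $r^\star\ge1$.

The intuition is as follows. Tilting the index by $\epsilon v$ changes the regression of the probe on the residual by about $\epsilon G'(t)\,v^\top e$. A first-stage error $u$ multiplies the residual density by $\rho(e-u)/\rho(e)\approx\sum_\alpha u^\alpha\mathcal H_\alpha(e)/\alpha!$. Because $f$ is unrestricted in $x$, this adds terms $\delta^{|\alpha|}a_\alpha(t)\mathcal H_\alpha(e)$ with essentially arbitrary functions $a_\alpha$. The two effects can first be confused at $\epsilon\asymp\delta^{r^\star}$.

### 3.2 Stein Order: Values for Common Residual Laws

**Proposition 3.2.** The following statements hold for every $\beta$.

(a) Every Gaussian law has $r^\star=1$. No other elliptical law with a positive real-analytic density has $r^\star=1$.

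(b) A mixture of $\mathcal N(0,\sigma_1^2\Sigma),\dots,\mathcal N(0,\sigma_k^2\Sigma)$, with distinct $\sigma_i>0$ and positive weights, has $r^\star=k$.

(c) If every $\mathcal H_\alpha$ is bounded, then $r^\star=\infty$. Examples are independent logistic coordinates, multivariate Student laws, and any Gaussian law mixed with a positive fraction of a Student law.

The Gaussian working model thus has the smallest possible order.

### 3.3 Robust Encoders: Estimation and Use

High-order kernels are hard to estimate. The next identity avoids them, because it involves only the observed residual $R$ and univariate coefficient functions. For $a=(a_\alpha)_{|\alpha|<r}$ and a test function $h$, let
$$
\Psi(b,a;h)=\mathbb E\Big[T(Y)h(R)-\sum_{|\alpha|<r}a_\alpha(b^\top R)\,\partial^\alpha h(R)\Big].
$$

**Proposition 3.3 (Score-free Stein identity).** There is $K_0=K_0(q,r,B)$ with the following property. For each model in $\mathcal P(\beta,\delta)$ there is $a^\circ$ such that $\|a^\circ_\alpha\|_{C^2}\le K_0\delta^{|\alpha|}$ and
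$$
|\Psi(\beta,a^\circ;h)|\le K_0\,\delta^r\,\|h\|_{C^r}\qquad\text{for all }h\in C^r.
$$

Following Bierens (1982), we aggregate over a continuum of test functions, here $h_\omega(z)=\exp(i\omega^\top z-|z|^2/2)$. Define
$$
D(b,a)=\int_{\mathbb R^q}|\Psi(b,a;h_\omega)|\,(1+|\omega|)^{-r-q-1}\,d\omega ,
$$
and let $D_n$ be the same expression with $\mathbb P_n$ in place of $\mathbb E$. Since $\|h_\omega\|_{C^r}\le C(1+|\omega|)^r$, we can fix $K=K(q,r,B)\ge K_0$ so that $D(\beta,a^\circ)\le K\delta^r$. Put
$$
\mathcal A(\kappa)=\{a:\ \|a_\alpha\|_{C^2}\le K\kappa^{|\alpha|}\text{ for all }|\alpha|<r\}.
$$

**Algorithm 1 (Robust encoder).** The inputs are the data, $\widehat m$, $T$, $r$, $B$ and a threshold $\lambda\ge1$.

1. Compute the residuals $R_i=Z_i-\widehat m(X_i)$.
2. Find the smallest $\kappa\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ for which some unit vector $b$ and some $a\in\mathcal A(\kappa)$ satisfy $D_n(b,a)\le\lambda n^{-1/2}+K\kappa^r$.
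3. Return such a $b$ as $\widehat\gamma$. If there is none, return any unit vector.

For fixed $b$ and $\kappa$, Step 2 is a convex problem in $a$. The score $\widehat\gamma^\top Z$ can be interpreted, or passed to a downstream learner, in the same way as the original Stein-Encoder.

When $X$ is missing, we use observations for which $|Z|$ is large and the index is moderate. The integer $N$ below is the number of bias terms to be cancelled, and $\nu$ is the tail exponent of Theorem 4.5.

**Algorithm 2 (Tail encoder).** The inputs are the pairs $(Y_i,Z_i)$, $T$, $B$, $\nu$ and $N\ge1$. Set $L=n^{1/(2(N+\nu+2))}$.

1. Obtain $(\tilde b,\tilde a)$ by minimizing $\mathbb P_n[(T(Y)-a(b^\top Z))^2\,\mathbf 1\{L\le|Z|\le5L\}]$ over unit vectors $b$ and $B$-Lipschitz functions $a$ with $|a|\le1$.
2. Choose $\phi\in C_c^\infty(1,2)$ such that
$$
\int\phi(s)s^{-\nu}ds=1,\qquad\int\phi(s)s^{-\nu-1-j}ds=0\quad(0\le j<N). \tag{3}
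$$
This is possible because distinct powers are linearly independent. With $H(w)=\phi(|w|)w$ and $P_b=I-bb^\top$, put
$$
\Xi_n(b,\psi)=L^{\nu+1}\,\mathbb P_n\big[T(Y)\,\psi(b^\top Z)\,H(P_bZ/L)\big].
$$
3. Return a unit vector $\widehat\gamma$ that minimizes $\sup_\psi|\Xi_n(b,\psi)|$ subject to $|b-\tilde b|\le L^{-5/4}$. The supremum is over 1-Lipschitz functions $\psi$ that vanish outside $[-B-1,B+1]$.

## 4 Theoretical Properties

### 4.1 Error of the Robust Encoder

**Theorem 4.1 (Upper bound).** Let Assumption 2.1 hold. There are constants $C_0=C_0(q,r,B)$ and $C=C(\rho,\beta,r,B,\mu)$ such that, for all $n$, all $\delta\in[0,1]$ and all models in $\mathcal P(\beta,\delta)$, Algorithm 1 satisfies
$$
d(\widehat\gamma,\beta)\le C\big(\lambda n^{-1/2}+\delta^{\min(r,r^\star)}\big)
$$
with probability at least $1-C_0/\lambda$.

If $\rho$ is real-analytic, then for every $\beta$ outside a closed null set the bound holds uniformly over true indices in a neighbourhood of $\beta$, with the exponent evaluated at $\beta$.

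The constants do not depend on the dimension or the law of $X$. For logistic or Student residuals, a first-stage error $\delta=n^{-\zeta}$ with any $\zeta>0$ is compatible with root-$n$ recovery as soon as $r\ge1/(2\zeta)$. No outcome regression on $X$ is fitted.

### 4.2 Optimality of the Stein Order

Recall that a Schwartz function is a smooth function that decays faster than any power, together with all its derivatives. Gaussian mixtures and logistic laws have Schwartz densities.

**Theorem 4.2 (Lower bound).** Let $\rho$ be a positive Schwartz density, let $X$ be uniform on $[0,1]^p$, and let $T=(2/\pi)\arctan$. Fix $\beta$, $r$, $\widehat m$ and the law of $\varepsilon$. There are $B_0,\mu_0>0$ such that the following holds for all $B\ge B_0$, $\mu\le\mu_0$ and $\zeta>0$, with some $c>0$ and all large $n$.

For every $\delta\le n^{-\zeta}$ and every estimator $\widehat\gamma$, which may depend on $\rho$ and $\delta$, there are a direction $b$ with $|b-\beta|\le n^{-1/2}+\delta^{r^\star}$ and a model in $\mathcal P(b,\delta)$ under which
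$$
\mathbb P\Big(d(\widehat\gamma,b)\ge c\,\big(n^{-1/2}+\delta^{r^\star}\big)\Big)\ge\tfrac38 .
$$
This model satisfies $\sup_x|m(x)-\widehat m(x)|\le\delta$.

Define the local minimax error as the smallest error that an estimator can guarantee with probability $2/3$ over $\mathcal P(b,\delta)$, for all $b$ in a sufficiently small fixed neighbourhood of $\beta$.

**Corollary 4.3 (Minimax rate).** In the setting of Theorem 4.2, let $\rho$ also be real-analytic and let $r\ge\min(r^\star,1/(2\zeta))$. For almost every $\beta$ and all $\delta\le n^{-\zeta}$, the local minimax error is of exact order
$$
n^{-1/2}+\delta^{\,r^\star},
$$
and Algorithm 1 attains it.

With Proposition 3.2, this gives the rate $n^{-1/2}+\delta$ for Gaussian residuals, $n^{-1/2}+\delta^k$ for $k$-component scale mixtures, and $n^{-1/2}$ for logistic residuals.

### 4.3 Benefits for Nonparametric First Stages

Root-$n$ estimation of semiparametric functionals usually requires nuisance smoothness proportional to the dimension (Robins, Tchetgen Tchetgen, Li and van der Vaart, 2009). In model (1), the Stein order decides whether such a requirement is present.

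**Corollary 4.4 (Hölder first stage).** Let $\rho$ be a positive Schwartz density with mean zero, and let $X$ be uniform on $[0,1]^p$. Consider the models that satisfy Assumption 2.2 and have $m$ in the unit Hölder ball of exponent $s\in(0,1]$. No first stage is supplied.

(a) If $\min(r,r^\star)\ge1+p/(2s)$, then for each $\eta>0$ there is an estimator with error at most $Cn^{-1/2}$ with probability at least $1-\eta$, uniformly over these models with index $\beta$.

(b) If $r^\star<\infty$ and $T,B,\mu$ are as in Theorem 4.2, then the local minimax error is at least $c\,n^{-2sr^\star/p}$. This is slower than root-$n$ whenever $r^\star<p/(4s)$.

### 4.4 Recovery without the Nuisance Modality

The last result needs no first stage and allows confounding of constant size. Its conditions replace Assumptions 2.1 and 2.2. Let $\bar G(s)=\mathbb E\,\tau(X,s)$ be the average response of the probe when the index is set to $s$.

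**Theorem 4.5 (Missing nuisance).** Fix $N\ge1$ and a known $\nu>0$. Let $\rho$ be a bounded density such that
$$
\rho(e)=\sum_{j<N}\rho_j(e)+O(|e|^{-q-\nu-N})\qquad(|e|\to\infty). \tag{4}
$$
Here each $\rho_j$ is an unknown function, smooth away from the origin and positively homogeneous of degree $-q-\nu-j$, and $\rho_0>0$. Consider all models (1) with
$$
\mathbb E|m(X)|^{q+\nu+N}\le B,\qquad\sup_x\|\tau(x,\cdot)\|_{C^2}\le B,\qquad\max_{|s|\le B}|\bar G'(s)|\ge\mu .
$$
Uniformly over these models and over $\beta$, Algorithm 2 satisfies
$$
d(\widehat\gamma,\beta)=O_p\Big(n^{-\frac12\cdot\frac{N+1}{N+\nu+2}}\Big).
$$

In contrast, let $\rho$ be a positive Schwartz density with $r^\star<\infty$, and let $T$ be as in Theorem 4.2. If $B$ is large enough and $\mu$ is small enough, no estimator attains a polynomial rate uniformly over the corresponding class, even when $X$ is observed.

A multivariate Student density with $\nu$ degrees of freedom and any location and scatter satisfies (4) for every $N$. So does its mixture with a Gaussian density. If $m(X)$ has all moments, the exponent can therefore be taken arbitrarily close to $1/2$, with no instrument and no measurement of the confounder.

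## 5 Significance Statement

The accuracy with which a modality can be encoded under an imperfect adjustment depends on the shape of its residual law, and the Stein order measures that dependence. The Gaussian law, which makes the Stein-Encoder simplest, is a least favourable case. For laws of infinite order and sufficiently smooth links, any polynomially convergent first stage permits root-$n$ recovery. For Student-type tails of known exponent, the nuisance modality can be omitted at an arbitrarily small cost in the exponent.

These results rely on the independence of the residual from $X$ and keep the dimension of $Z$ fixed. The constants may be large for high orders and for nearly Gaussian laws. The algorithms search over directions, and we make no claim about their running time or their performance on data.

## Supplementary Materials

We use two standard bounds (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 2.7.1). First, if a class of functions is bounded by a constant $C$ and has supremum-norm covering numbers $\mathsf N(u)$, then
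$$
\mathbb E\sup_g|\mathbb P_ng-\mathbb Eg|\le C'n^{-1/2}\int_0^{C}\sqrt{1+\log\mathsf N(u)}\,du. \tag{5}
$$
Second, a uniformly bounded and uniformly Lipschitz class on an interval of length $L\ge1$ has $\log\mathsf N(u)\le CL/u$.

### A Proof of Proposition 3.2

Constants belong to the span in (2). Hence (2) says that some fixed linear function, nonconstant on slices, lies in that span. This property is preserved by invertible affine changes of coordinates, so in (a) and (b) we may assume spherical symmetry. Write $e=t\beta+w$ with $w\perp\beta$.

(a) For the standard Gaussian law the first-order kernels are the coordinates of $e$, so $r^\star=1$. For a general spherical law, $-\nabla\log\rho(e)=\ell(|e|)e$ for a scalar function $\ell$. An identity of order one reads
$$
v^\top w=c_0+\ell(|e|)(c_1t+c_2^\top w).
$$
Taking the odd part in $w$ and then $w\parallel v$ shows that $\ell$ is constant on $(|t|,\infty)$. By analyticity, $\log\rho$ is quadratic.

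(b) Let $\ell_i=\sigma_i^{-2}$ and $\varphi_i(w)=e^{-\ell_i|w|^2/2}$. Write $\partial_t^je^{-\ell t^2/2}=P_j(\ell)e^{-\ell t^2/2}$. Here $P_j$ is a polynomial in $\ell$ of degree at most $j$, and of degree exactly $j$ when $t\ne0$.

An identity of order $j_0$ on a slice has the form
$$
(v^\top w)\rho=\sum_jQ_j(\nabla_w)\partial_t^j\rho,\qquad\deg Q_j\le j_0-j.
$$
Polynomial multiples of distinct $\varphi_i$ are linearly independent, so the identity holds for each mixture component. We have $(v^\top w)\varphi_i=-\ell_i^{-1}v^\top\nabla\varphi_i$, and the Fourier transform of $\varphi_i$ does not vanish. The identity is therefore equivalent to the polynomial equations
$$
\sum_jP_j(\ell_i)\,Q_j(\xi)=-\ell_i^{-1}v^\top\xi\qquad(i=1,\dots,k).
$$
Comparing the linear terms along $v$ gives a polynomial $P$ of degree at most $j_0-1$ with $P(\ell_i)=-1/\ell_i$. Then $1+\ell P(\ell)$ is a nonzero polynomial with $k$ roots, so $j_0\ge k$.

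Conversely, for $t\neq0$, interpolation gives numbers $c_j$ with $\sum_{j<k}c_jP_j(\ell_i)=-1/\ell_i$ for all $i$. The choice $Q_j(\xi)=c_jv^\top\xi$ yields an identity of order $k$.

(c) The function $v^\top e$ is unbounded on every slice, so it is not a combination of bounded functions. The logistic kernels are polynomials in the variables $\tanh(e_i/2)$. Every derivative of a Student or Gaussian density is bounded by a multiple of any given Student density with the same tail exponent, or of any given Student density, respectively. This covers the examples. ∎

### B Proof of Proposition 3.3

Let $\mathsf M(\xi)=\sum_{|\alpha|<r}\mathbb E[U^\alpha]\xi^\alpha/\alpha!$. For $|\alpha|<r$, let $A_\alpha(u)$ be the coefficient of $\xi^\alpha$ in the formal series $e^{u^\top\xi}/\mathsf M(\xi)$. These are the Appell polynomials of $U$. Since $|\mathbb EU^\alpha|\le\delta^{|\alpha|}$, we have $|A_\alpha(u)|\le C(|u|+\delta)^{|\alpha|}$.

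A polynomial $P$ of degree less than $r$ satisfies $\mathbb E\,P(\cdot+U)=\mathsf M(\partial)P$. Therefore
$$
P(u)=(e^{u^\top\partial}P)(0)=\sum_{|\alpha|<r}A_\alpha(u)\,\mathbb E\,\partial^\alpha P(U).
$$
For $F\in C^r$, apply this to the Taylor polynomial of $F$ at $0$. The $\alpha$-th derivative of the Taylor remainder is at most $C\|F\|_{C^r}|u|^{r-|\alpha|}$. Hence
$$
\Big|F(u)-\sum_{|\alpha|<r}A_\alpha(u)\,\mathbb E\,\partial^\alpha F(U)\Big|\le C\|F\|_{C^r}(|u|+\delta)^r. \tag{6}
$$

Put $\tau_x(s)=\tau(x,\beta^\top\widehat m(x)+s)$ and $F_x(z)=\tau_x(\beta^\top z)h(z)$, so that $\mathbb E[T(Y)h(R)]=\mathbb E\,F_X(E+U)$. Apply (6) to $F=F_x(e+\cdot)$ at $u=m(x)-\widehat m(x)$, and integrate over $x$ and $e$. With $(X',U')$ an independent copy of $(X,U)$, we obtain
$$
\mathbb E[T(Y)h(R)]=\sum_{|\alpha|<r}\mathbb E\big[A_\alpha(U')\,\partial^\alpha F_{X'}(R)\big]+O(\delta^r\|h\|_{C^r}).
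$$
By Leibniz's rule, the sum equals $\sum_{|\alpha|<r}\mathbb E[a^\circ_\alpha(\beta^\top R)\partial^\alpha h(R)]$, where
$$
a^\circ_\alpha(s)=\sum_{\alpha'\ge\alpha,\ |\alpha'|<r}\binom{\alpha'}{\alpha}\beta^{\alpha'-\alpha}\,\mathbb E\big[A_{\alpha'}(U)\,\tau_X^{(|\alpha'|-|\alpha|)}(s)\big].
$$
Assumption 2.2 and $\delta\le1$ give $\|a^\circ_\alpha\|_{C^2}\le C\delta^{|\alpha|}$. ∎

### C Proof of Theorem 4.1

Throughout this section, $k=\min(r,r^\star)$. We first construct test functions that ignore confounding of order below $k$ but detect a tilt of the index.

**Lemma C.1.** Let $v\perp\beta$ be a unit vector and $I$ a nonempty open interval. There are $h\in C_c^\infty(\mathbb R^q)$ and a nonzero $\varphi\in C_c^\infty(I)$ with $\varphi\ge0$ such that, for every continuous function $a$,
$$
\mathbb E[a(\beta^\top E)\,\partial^\alpha h(E)]=0\qquad(|\alpha|<k), \tag{7}
$$
$$
\mathbb E[a(\beta^\top E)\,(v^\top E)\,h(E)]=\int a\varphi. \tag{8}
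$$
Suppose that $\rho$ is real-analytic and that $\beta$ lies outside a closed null set depending only on $\rho$ and $r$. Then there are also functions $h_b$, for $b$ near $\beta$, that satisfy (7) with $b$ in place of $\beta$. They have a common compact support, and $h_b\to h$ with all derivatives as $b\to\beta$.

*Proof.* Let $\operatorname{rk}(b,t)$ be the dimension of the span of $\{\partial^\alpha\rho:|\alpha|<k\}$ restricted to $S_{b,t}$. Linear independence is certified by a nonzero determinant of values at finitely many points, so $\operatorname{rk}$ is lower semicontinuous. It is also bounded. Hence $\operatorname{rk}(\beta,\cdot)$ is constant on some open subinterval $I'$ of $I$.

Because $k-1<r^\star$, there is $t_0\in I'$ at which $F_0(e)=(v^\top e)\rho(e)$ lies outside this span. Choose derivatives $F_1,\dots,F_\ell$ of $\rho$ that form a basis of the span on $S_{\beta,t_0}$. For a nonnegative cutoff $\chi\in C_c^\infty(\mathbb R^q)$ that is positive on a large enough ball, the Gram matrix
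$$
\Gamma_{ij}(b,t)=\int_{S_{b,t}}F_iF_j\,\chi,\qquad0\le i,j\le\ell,
$$
is invertible at $(\beta,t_0)$. It is smooth in $(b,t)$, so it remains invertible nearby. Take $\varphi$ supported close to $t_0$, and set
$$
h_b(e)=\varphi(b^\top e)\,\chi(e)\sum_{j=0}^{\ell}\big(\Gamma(b,b^\top e)^{-1}\big)_{0j}F_j(e),\qquad h=h_\beta .
$$
Then $\int_{S_{b,t}}h_bF_i=\varphi(t)\mathbf 1\{i=0\}$, which gives (8).

Wherever $\operatorname{rk}(b,t)=\ell$, the independent functions $F_1,\dots,F_\ell$ span all derivatives of order below $k$ on the slice. In particular, $h$ is orthogonal to these derivatives on every slice $S_{\beta,t}$. For smooth $a$ and $|\alpha|<k$, integration by parts and Leibniz's rule give
$$
\mathbb E[a(\beta^\top E)\partial^\alpha h(E)]=(-1)^{|\alpha|}\int h\,\partial^\alpha\big[a(\beta^\top e)\rho(e)\big]de=0 .
$$
Uniform approximation extends this to continuous $a$.

Now let $\rho$ be analytic, and let $\ell^*$ be the global maximum of $\operatorname{rk}$. For suitable multi-indices $\alpha_i$ and points $z_j$, the function
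$$
\Delta(b,t)=\det\big[\partial^{\alpha_i}\rho\big(z_j+(t-b^\top z_j)b\big)\big]_{i,j\le\ell^*}
$$
is not identically zero. It is analytic on the connected manifold $\mathbb S^{q-1}\times\mathbb R$. The directions $\beta$ with $\Delta(\beta,\cdot)\equiv0$ therefore form a closed null set, and we remove these sets for all $k\le r$.

For any remaining $\beta$, we may choose $I'$ so that $\Delta(\beta,\cdot)\neq0$ on it. Then $\operatorname{rk}$ is constant near $(\beta,t_0)$, and the argument for (7) applies to each $h_b$ with $b$ near $\beta$. ∎

**Lemma C.2 (Stability).** There is $C=C(\rho,\beta,r,B,\mu)$ such that, for all $\delta\le\kappa\le1$, all models in $\mathcal P(\beta,\delta)$, all unit vectors $b$ and all $a\in\mathcal A(\kappa)$,
$$
d(b,\beta)\le C\big(D(b,a)+\kappa^k\big).
$$
In the analytic case of Lemma C.1, the bound is uniform over true indices near $\beta$.

*Proof.* For $h\in C_c^\infty$, Fourier inversion applied to $h(z)e^{|z|^2/2}$ gives $h=\int c(\omega)h_\omega\,d\omega$ with $c$ a Schwartz function. Thus
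$$
|\Psi(b,a;h)|\le C_h\,D(b,a). \tag{9}
$$
The constant $C_h$ is bounded over families with a common compact support and uniformly bounded derivatives of each order.

Suppose the lemma fails. Then there are models with indices $\beta_i$, together with $\delta_i\le\kappa_i$, directions $b_i$ and coefficients $a^i\in\mathcal A(\kappa_i)$, such that
$$
D(b_i,a^i)+\kappa_i^k=o(\epsilon_i),\qquad\epsilon_i=d(b_i,\beta_i)>0. \tag{10}
$$
Here $\beta_i=\beta$ for the first assertion and $\beta_i\to\beta$ for the second. Since $\epsilon_i\le2$, both $D(b_i,a^i)$ and $\kappa_i$ tend to zero. After reflecting $b_i$ and $a^i$ if necessary, we have $b_i^\top\beta_i\ge0$.

*Step 1: identification.* By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $b_i\to b$, $a^i_0\to a$ and $G_i\to G$. The last two limits hold in $C^1$ on compact sets, so $G'\not\equiv0$. Letting $i\to\infty$ in (9) gives
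$$
\mathbb E\big[(G(\beta^\top E)-a(b^\top E))\,h(E)\big]=0\qquad\text{for all }h\in C_c^\infty.
$$
As $\rho>0$, we get $G(\beta^\top e)=a(b^\top e)$ for all $e$. Differentiating at a point where $G'\ne0$ shows that $b=\beta$, and hence $a=G$.

Thus $\epsilon_i\to0$. Along a further subsequence, $(b_i-\beta_i)/\epsilon_i\to v$ for a unit vector $v\perp\beta$. Apply Lemma C.1 with this $v$ and an interval on which $G'$ does not vanish, and put $h_i=h_{\beta_i}$.

*Step 2: the confounding terms.* We have
$$
\mathbb E[T(Y)h_i(R)]=\mathbb E\big[\tau\big(X,\beta_i^\top m(X)+\beta_i^\top E\big)\,h_i(E+U)\big].
$$
Condition on $X$ and expand only the factor $h_i(E+U)$ in powers of $U$. All terms of order below $k$ vanish by (7), so the expectation is $O(\delta_i^k)$.

In the same way, expanding only $\partial^\alpha h_i$ gives
$$
\mathbb E\big[a^i_\alpha(\beta_i^\top E+\beta_i^\top U)\,\partial^\alpha h_i(E+U)\big]=O\big(\kappa_i^{|\alpha|}\delta_i^{(k-|\alpha|)_+}\big)=O(\kappa_i^k).
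$$
Therefore $\Psi(\beta_i,a^i;h_i)=O(\kappa_i^k)$.

*Step 3: the tilt.* Consider $\Psi(\beta_i,a^i;h_i)-\Psi(b_i,a^i;h_i)$. The terms with $\alpha\neq0$ contribute $O(\kappa_i\epsilon_i)$. For $\alpha=0$, we have
$$
\epsilon_i^{-1}\big[a^i_0(b_i^\top z)-a^i_0(\beta_i^\top z)\big]\longrightarrow G'(\beta^\top z)\,v^\top z
$$
uniformly on compact sets. Since $U\to0$ in probability, (8) gives
$$
\epsilon_i^{-1}\big[\Psi(\beta_i,a^i;h_i)-\Psi(b_i,a^i;h_i)\big]\longrightarrow\int G'\varphi\ne0 .
$$
However, both terms in the bracket are $o(\epsilon_i)$, by Step 2, (9) and (10). This is a contradiction. ∎

*Completion of the proof.* For $|\alpha|<r$ we have $|\partial^\alpha h_\omega(z)|\le C(1+|\omega|)^re^{-|z|^2/4}$. For fixed $\omega$ and $\alpha$, consider the functions
$$
z\mapsto(1+|\omega|)^{-r}a_\alpha(b^\top z)\,\partial^\alpha h_\omega(z),\qquad a\in\mathcal A(1),\ |b|=1.
$$
To cover them to accuracy $u\le1$, it suffices to cover $b$, and to cover $a_\alpha$ on an interval of length $C\sqrt{\log(e/u)}$. Hence $\log\mathsf N(u)\le Cu^{-1}\sqrt{\log(e/u)}$, uniformly in $\omega$.

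Apply (5) to the real and imaginary parts, and integrate over $\omega$. This gives
$$
\mathbb E\sup_{|b|=1,\ a\in\mathcal A(1)}|D_n(b,a)-D(b,a)|\le C_0n^{-1/2}.
$$
By Markov's inequality, the supremum is at most $\lambda n^{-1/2}$ with probability at least $1-C_0/\lambda$.

On that event, let $\kappa_0$ be the smallest grid value that is at least $\delta$, so that $\kappa_0\le2\max(\delta,1/n)$. By Proposition 3.3, the triple $(\kappa_0,\beta,a^\circ)$ is feasible in Step 2 of Algorithm 1. The selected coefficients $\widehat a$ therefore belong to $\mathcal A(\kappa_0)$, and
$$
D(\widehat\gamma,\widehat a)\le2\lambda n^{-1/2}+K\kappa_0^r.
$$
Lemma C.2 with $\kappa=\kappa_0$ proves both assertions. ∎

### D Proofs of Theorem 4.2 and Its Corollaries

**Proof of Theorem 4.2.** Suppose first that $k=r^\star<\infty$ and $\delta>0$. We hide a tilt of size $\epsilon=c_1\delta^k$, where $c_1$ is a small constant. Let $v$ and $I$ be as in Definition 3.1, and put
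$$
b=(\beta+\epsilon v)/\sqrt{1+\epsilon^2}.
$$
Fix an integer $J>\max(1,1/\zeta)$.

*Step 1: powers of the tilt are derivatives.* Shrink $I$ so that the span in (2) has constant dimension and a fixed basis, with an invertible matrix of values at fixed points of $\beta^\perp$. By Cramer's rule, there are smooth functions $c_\alpha$ such that
$$
(v^\top e)\rho(e)=\sum_{|\alpha|\le k}c_\alpha(\beta^\top e)\,\partial^\alpha\rho(e)\qquad(\beta^\top e\in I). \tag{11}
$$
Let $\mathcal M_j$ be the set of functions $\sum_{|\alpha|\le j}\partial^\alpha[a_\alpha(\beta^\top e)\rho(e)]$ with $a_\alpha\in C_c^\infty(I)$. By Leibniz's rule and induction, it is also the set of functions $\sum_{|\alpha|\le j}a_\alpha(\beta^\top e)\partial^\alpha\rho(e)$ with such coefficients.

Commuting $v^\top e$ with $\partial^\alpha$ produces only derivatives of lower order. By (11), multiplication by $v^\top e$ therefore maps $\mathcal M_j$ into $\mathcal M_{j+k}$.

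Fix $g\in C_c^\infty(I)$ with $|g|\le1/4$ and $g'(t_0)>0$ at some point $t_0$. For $1\le j<J$ there are $a_{j\alpha}\in C_c^\infty(I)$ such that
$$
\frac{g^{(j)}(\beta^\top e)}{j!}(v^\top e)^j\rho(e)=\sum_{|\alpha|\le jk}\partial^\alpha F_{j\alpha}(e),\qquad F_{j\alpha}(e)=a_{j\alpha}(\beta^\top e)\rho(e).
$$
Since $\rho$ has all moments, Taylor's formula gives
$$
g(\beta^\top e+\epsilon v^\top e)\rho(e)=g(\beta^\top e)\rho(e)+\sum_{j=1}^{J-1}\epsilon^j\sum_{|\alpha|\le jk}\partial^\alpha F_{j\alpha}(e)+O_{L^1}(\epsilon^J). \tag{12}
$$

*Step 2: derivatives are produced by confounding.* Let $W$ be uniform on the unit ball of $\mathbb R^q$. By the Riesz representation theorem on the polynomials of degree less than $Jk$, there are polynomials $Q_\alpha$ such that $\mathbb E[Q_\alpha(W)P(W)]=\mathbb E\,\partial^\alpha P(W)$ for every such $P$.

For a Schwartz function $F$ and $|\alpha|<Jk$, apply this to the Taylor polynomial of $w\mapsto F(z-\delta w)$. We obtain, as functions of $z$,
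$$
\mathbb E[Q_\alpha(W)F(z-\delta W)]=(-\delta)^{|\alpha|}\,\mathbb E[(\partial^\alpha F)(z-\delta W)]+O_{L^1}(\delta^{Jk}). \tag{13}
$$
Define
$$
g_0(w,t)=g(t)+\sum_{j=1}^{J-1}\sum_{|\alpha|\le jk}\epsilon^j(-\delta)^{-|\alpha|}Q_\alpha(w)\,a_{j\alpha}(t).
$$
Each factor $\epsilon^j\delta^{-|\alpha|}$ is at most $c_1^j$. For small $c_1$, we thus have
$$
\|g_0(w,\cdot)-g\|_{C^{r+1}}\le\min\big(1/4,\ g'(t_0)/2\big)\qquad(|w|\le1).
$$

Consider two laws for $(R,Y_0)$. In both, $R=E+\delta W$, and given $(W,E)$ the variable $Y_0$ has density $1+(2y-1)\theta$ on $[0,1]$. Under law 0 we take $\theta=g_0(W,\beta^\top E)$, and under law 1 we take $\theta=g(\beta^\top E+\epsilon v^\top E)$.

The marginal density of $R$ is the same under both laws. The coefficients of $2y-1$ in the two joint densities are
$$
\mathbb E\big[g_0\big(W,\beta^\top(z-\delta W)\big)\rho(z-\delta W)\big]\quad\text{and}\quad\mathbb E\big[g\big((\beta+\epsilon v)^\top(z-\delta W)\big)\rho(z-\delta W)\big].
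$$
By (12) and (13), they differ by $O(\delta^{Jk})$ in $L^1$. The two laws are therefore within $C\delta^J$ in total variation.

*Step 3: embedding in model (1).* Divide $[0,1]^p$ into $M^p\ge4n^2$ equal cubes. The *core* of a cube is the concentric cube with half its side length. Let $\chi_j$ be rescaled copies of one smooth bump with values in $[0,1]$, supported in cube $j$ and equal to one on its core.

Draw independent copies $W_j$ of $W$ and independent uniform variables $V_j$ on $[0,1]$. Set
$$
m=\widehat m+\delta\sum_jW_j\chi_j .
$$
On core $j$, let $V(x)$ be the fractional part of $V_j+2Mx_1$. Let $\Phi(\cdot,\theta)$ be the quantile function of the density $1+(2y-1)\theta$. It is smooth on $[0,1]\times[-1/2,1/2]$ by the implicit function theorem.

Outside the cores, put $f=0$. On core $j$, put
$$
f(x,s)=\Phi\big(V(x),\,g_0(W_j,\,s-\beta^\top m(x))\big)\qquad\text{for index }\beta,
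$$
$$
f(x,s)=\Phi\big(V(x),\,g\big(\sqrt{1+\epsilon^2}\,(s-b^\top m(x))\big)\big)\qquad\text{for index }b .
$$

Every realization satisfies $|m-\widehat m|\le\delta$ and has $\|\tau(x,\cdot)\|_{C^{r+1}}$ bounded by a fixed constant. For every realization, $V(X)$ is uniform given that $X$ lies in core $j$. For the index $\beta$, the function $G$ therefore equals a constant plus $2^{-p}c_T$ times the average over $j$ of $g_0(W_j,\cdot)$, where
$$
c_T=\int_0^1(2y-1)\,\mathbb E\,T(y+\varepsilon)\,dy>0 .
$$
For the index $b$ the same holds with $g(\sqrt{1+\epsilon^2}\,\cdot)$ in place of that average. Assumption 2.2 is thus satisfied with $\mu_0=2^{-p-1}c_Tg'(t_0)$ and a fixed $B_0\ge|t_0|$.

*Step 4: testing.* Average over the variables $(W_j,V_j)$. With probability at least $7/8$, the points $X_1,\dots,X_n$ fall in distinct cubes. Given such points, the pairs $(R_i,Y_i)$ are independent.

Outside the cores, these pairs have the same law under both indices. Inside the cores, they follow the laws of Step 2 with independent noise added to $Y_0$. The two mixtures are therefore within $1/8+Cn\delta^J\le1/4$ in total variation for large $n$.

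Since $d(b,\beta)\ge\epsilon/2$, Le Cam's two-point argument shows that every estimator has error at least $\epsilon/4$ with probability at least $3/8$ under one of the realizations.

*Step 5: the parametric term.* Repeat Steps 3 and 4 with $W_j=0$, $g_0=g$ and $\epsilon=c_2n^{-1/2}$. If $r^\star=\infty$, use any unit $v\perp\beta$ and $I=(-1,1)$.

The conditional densities of $Y_0$ are at least $3/4$. The Kullback–Leibler divergence per observation is therefore at most $C\epsilon^2\,\mathbb E(v^\top E)^2$. For small $c_2$, Pinsker's inequality again bounds the total variation by $1/4$. Taking the larger of the two values of $\epsilon$ proves the theorem. ∎

**Proof of Corollary 4.3.** The condition on $r$ gives $\delta^{\min(r,r^\star)}\le\delta^{r^\star}+n^{-1/2}$. Combine the locally uniform part of Theorem 4.1, with $\lambda=\max(1,3C_0)$, and Theorem 4.2. ∎

**Proof of Corollary 4.4.** (a) On half of the sample, let $\widehat m$ be the average of $Z$ within cubes of side of order $n^{-1/(2s+p)}$, with value zero on empty cubes. Except with exponentially small probability, every cube contains at least $cn^{2s/(2s+p)}$ points.

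The Hölder condition bounds the bias, and Rosenthal's inequality bounds the $r$-th moment of the noise averages. Hence
$$
\|\widehat m-m\|_{L^r}=O_p\big(n^{-s/(2s+p)}\big).
$$
Apply Theorem 4.1 to the other half of the sample, conditionally on the first. The condition in (a) is equivalent to $\min(r,r^\star)\,s/(2s+p)\ge1/2$.

(b) In the proof of Theorem 4.2, take $\widehat m=0$, $M=\lceil(4n^2)^{1/p}\rceil$ and $\delta=cM^{-s}$. For small $c$, every realization of $m$ lies in the unit Hölder ball. The resulting lower bound is of order $\delta^{r^\star}\asymp n^{-2sr^\star/p}$. ∎

### E Proof of Theorem 4.5

In this section $U=m(X)$, and all bounds are uniform over the class.

*Step 1: expansion of the shifted density.* Define
$$
\Lambda_j(w,y)=\sum_{i+|\alpha|=j}y^\alpha\,\partial^\alpha\rho_i(w)/\alpha! .
$$
This function is homogeneous of degree $-q-\nu-j$ in $w$, and $\Lambda_0=\rho_0$. For $1\le N'\le N$, $|w|\ge1$ and all $y$, we claim that
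$$
\Big|\rho(w+y)-\sum_{j<N'}\Lambda_j(w,y)\Big|\le C(1+|y|)^{q+\nu+N'}|w|^{-q-\nu-N'}. \tag{14}
$$
For $|y|\le|w|/2$, this follows from (4) and Taylor's formula for each $\rho_i$. For $|y|>|w|/2$, every term on the left is bounded by the right side, because $\rho$ is bounded and $(1+|y|)/|w|\ge1/2$.

Choose $|s_0|\le B$ with $|\bar G'(s_0)|\ge\mu$, and put $l_0=\mu/(4B)\le1/4$. On $[s_0-2l_0,s_0+2l_0]$, the derivative $\bar G'$ has constant sign and absolute value at least $\mu/2$.

*Step 2: the pilot.* Let $A_L=\{L\le|z|\le5L\}$. By (14) with $N'=1$, the density of $Z$ on $A_L$ is $\rho_0(z)(1+O(L^{-1}))\asymp L^{-q-\nu}$, and
$$
\mathbb E[T(Y)\mid Z=z]=\frac{\mathbb E[\tau(X,\beta^\top z)\rho(z-U)]}{\mathbb E\,\rho(z-U)}=\bar G(\beta^\top z)+O(L^{-1}).
$$
By (5), the least-squares criterion deviates from its mean by $O_p(\sqrt{L/n})$, uniformly in $(b,a)$. Comparing $(\tilde b,\tilde a)$ with the feasible pair $(\beta,\bar G)$ gives
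$$
L^{-q}\int_{A_L}\big(\tilde a(\tilde b^\top z)-\bar G(\beta^\top z)\big)^2dz=O_p\big(L^{-2}+L^{\nu+1/2}n^{-1/2}\big)=O_p(L^{-2}). \tag{15}
$$

Let $\tilde\theta=|P_{\tilde b}\beta|$, and suppose that $\tilde\theta>0$. Choose a unit vector $u\perp\tilde b$ with $\beta^\top u=\tilde\theta$, and put $l=\min(L,l_0/\tilde\theta)$. Let $\mathcal B$ be a ball of radius $L$ centred at a point of $\beta^\perp$ of norm $3L$.

Both $\mathcal B$ and $\mathcal B+lu$ lie in $A_L$, and $\tilde a(\tilde b^\top z)$ is unchanged by the shift $lu$. Hence (15) implies
$$
L^{-q}\int_{\mathcal B}\big(\bar G(\beta^\top z+l\tilde\theta)-\bar G(\beta^\top z)\big)^2dz=O_p(L^{-2}).
$$
The part of $\mathcal B$ on which $|\beta^\top z-s_0|\le l_0$ has volume at least $cL^{q-1}$. There the integrand is at least $(\mu l\tilde\theta/2)^2$. Thus $\min(L\tilde\theta,l_0)^2=O_p(L^{-1})$, which gives $\tilde\theta=O_p(L^{-3/2})$.

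With probability tending to one, the search set of Algorithm 2 therefore contains $\beta$ or $-\beta$. By symmetry of the class, we may assume that it contains $\beta$.

*Step 3: the population criterion.* Let $b$ be in the search set, and put $\theta=|P_b\beta|\le2L^{-5/4}$. Writing $z=tb+w$ with $w\perp b$, the mean of $\Xi_n(b,\psi)$ is
$$
\Xi(b,\psi)=L^{\nu+1}\,\mathbb E\int\psi(t)\int_{b^\perp}\tau\big(X,\,t\,b^\top\beta+\beta^\top w\big)\,H(w/L)\,\rho(w+tb-U)\,dw\,dt .
$$
On the support of the integrand, $|\beta^\top w|\le2L\theta$. Therefore
$$
\tau(X,t\,b^\top\beta+\beta^\top w)=\tau(X,t\,b^\top\beta)+\partial_s\tau(X,t\,b^\top\beta)\,\beta^\top w+O(L^2\theta^2).
$$

For the first term, use (14) with $N'=N$ and $y=tb-U$. In polar coordinates on $b^\perp$, the integral $\int H(w/L)\Lambda_j(w,y)\,dw$ contains the factor $\int\phi(s)s^{-\nu-1-j}ds$, which vanishes by (3). Only the remainder is left, and it contributes $O(L^{-N})$.

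For the second term, use (14) with $N'=1$. By (3),
$$
\int_{b^\perp}H(w/L)\,(\beta^\top w)\,\rho_0(w)\,dw=L^{-\nu}\,\Sigma_bP_b\beta,\qquad\Sigma_b=\int\vartheta\vartheta^\top\rho_0(\vartheta)\,d\vartheta .
$$
The last integral is over the unit sphere of $b^\perp$, with counting measure when $q=2$. Since $\rho_0>0$, the eigenvalues of $\Sigma_b$ on $b^\perp$ are bounded below uniformly in $b$. The remainder in (14) contributes $O(\theta)$.

The third term contributes $O(L^2\theta^2)$. Altogether,
$$
\Xi(b,\psi)=L\Big(\int\psi(t)\,\bar G'(t\,b^\top\beta)\,dt\Big)\Sigma_bP_b\beta+O\big(L^{-N}+\theta+L^2\theta^2\big).
$$
We have $\theta+L^2\theta^2=o(L\theta)$. For the tent function $\psi(t)=(l_0-|t-s_0|)_+$, the integral in parentheses is bounded away from zero when $L$ is large. Consequently,
$$
\sup_\psi|\Xi(b,\psi)|\ge cL\theta-CL^{-N},\qquad\sup_\psi|\Xi(\beta,\psi)|\le CL^{-N}. \tag{16}
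$$

*Step 4: sampling error.* The functions $\psi(b^\top z)H(P_bz/L)$ are uniformly bounded and vanish for $|z|>2L+B+1$. They are $CL$-Lipschitz in $b$. By (5),
$$
\sup_{b,\psi}|\Xi_n(b,\psi)-\Xi(b,\psi)|=O_p\big(L^{\nu+2}n^{-1/2}\big)=O_p(L^{-N}).
$$
The definition of $\widehat\gamma$ and (16) now give $|P_{\widehat\gamma}\beta|=O_p(L^{-N-1})$. This is the stated rate.

*The negative statement.* Apply Theorem 4.2 with $r=1$, $\widehat m=0$ and $\delta=n^{-\zeta}$. Its models have $|m|\le\delta$, so $|\bar G'-G'|\le B\delta$. For large $n$ they belong to the class of Theorem 4.5 whenever $B\ge B_0$ and $\mu\le\mu_0/2$. Every estimator therefore has worst-case error at least $cn^{-\zeta r^\star}$, and $\zeta>0$ is arbitrary. ∎
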